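\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,enumerate}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{definitions}[equation]{Definitions}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Pmn}{P(\mu,\nu)}
\newcommand{\Pc}{P(\mu,\nu,c)}
\newcommand{\fog}{f\oplus g}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\Bul}[1]{\par\medskip\noindent$\bullet$\ #1.}

\title[Quasi-sure Kantorovich duality]{Quasi-sure Kantorovich duality under convex and causal constraints}
\author{Claude}
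\date{Autonomous unpublished manuscript}
\keywords{Optimal transport, infinite costs, dual attainment, cyclical monotonicity, negligible sets, causal couplings}
\subjclass[2020]{49Q22, 28A35, 53C50}

\begin{document}

\begin{abstract}
L\'eonard proved that a finite transport plan is optimal if it has potentials which satisfy the dual constraint almost everywhere for each finite plan. We prove the converse for Borel costs with values in $[0,\infty]$ under one hypothesis: on almost every irreducible component of the problem, the cost is finite on a set of positive product measure. If a finite plan exists, this hypothesis also yields the dual equality with attainment for the relaxed constraint, the optimality of finite cyclically monotone plans, and a description of the sets which no finite plan charges.

We verify the hypothesis when the forbidden set is closed; when the displacement is confined to a convex Borel subset of $\R^d$ and both marginals are absolutely continuous; and when the constraint is the causal order of a strongly causal spacetime and the first marginal is absolutely continuous. Transport along the boundary of the constraint is allowed. In the convex case, one absolutely continuous marginal is not enough.
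\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a transport cost takes infinite values, an optimal plan may have no Kantorovich potentials and a cyclically monotone plan may fail to be optimal. C.~L\'eonard \cite{Leo11} proposed to impose the dual constraint only up to the sets which are negligible for all finite plans, and he showed that the resulting condition implies optimality. We give a criterion under which these sets can be identified and his condition is also necessary (Theorem \ref{thm-A}). We then prove that the criterion is satisfied by convex and by causal constraints, under absolute continuity assumptions on the marginals (Theorem \ref{thm-B}).

\subsection*{The transport problem with forbidden transitions}

Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $A$ and $B$, and let $c:A\times B\to[0,\infty]$ be Borel. The set of allowed transitions is
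$$S:=\{c<\infty\}.$$
The couplings of $\mu$ and $\nu$ are called \emph{plans} and form the set $\Pmn$. We consider the problem
\begin{equation}\label{MK}
\textsl{minimize }\int c\,d\pi,\qquad \pi\in\Pmn.\tag{MK}
\end{equation}

\begin{definitions}\
\begin{enumerate}
\item A plan $\pi$ is \emph{admissible} if $\pi(S)=1$, \emph{finite} if $\int c\,d\pi<\infty$, and \emph{optimal} if it is finite and solves \eqref{MK}. We write $P_S$ for the set of admissible plans and $\Pc$ for the set of finite plans.
\item A plan is \emph{$c$-cyclically monotone} if it is carried by a Borel set whose finite families of points $(a_i,b_i)$ all satisfy $\sum_{i=1}^n c(a_i,b_i)\le\sum_{i=1}^n c(a_{i+1},b_i)$, where $a_{n+1}=a_1$.
\item A plan $\pi$ is \emph{strongly $c$-cyclically monotone} if there are $[-\infty,\infty)$-valued Borel functions $f,g$ with $\fog\le c$ everywhere and $\fog=c$ $\pi$-almost everywhere. Here $\fog(a,b)=f(a)+g(b)$.
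\item A Borel subset of $A\times B$ is \emph{$\Pc$-negligible} if no finite plan charges it. It is \emph{$(\mu,\nu)$-negligible} if it is contained in $(N_A\times B)\cup(A\times N_B)$ with $\mu(N_A)=\nu(N_B)=0$.
\end{enumerate}
\end{definitions}

\emph{We assume throughout that a finite plan exists.} The following theorem is due to M.~Beiglb\"ock, M.~Goldstern, G.~Maresch and W.~Schachermayer. It extends earlier results of A.~Pratelli \cite{Pra08} and of W.~Schachermayer and J.~Teichmann \cite{ST09}.

\begin{theorem}[\cite{BGMS09,BS11}]\label{thm-known}\
\begin{enumerate}[(a)]
\item If $\mu\otimes\nu(S)=1$, then optimality, $c$-cyclical monotonicity and strong $c$-cyclical monotonicity are equivalent for finite plans. The dual equality holds and is attained by Borel functions.
\item If $\{c=\infty\}$ is the union of a closed set and a $\mu\otimes\nu$-null set, then a finite plan is optimal if and only if it is $c$-cyclically monotone.
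\end{enumerate}
\end{theorem}

Optimal plans which are not strongly $c$-cyclically monotone exist for a continuous cost \cite[Example 4.2]{BS11} and for the constraint $b\le a$ on the unit interval \cite[Example 5.1]{BGMS09}. L\'eonard observed that both examples are accounted for by a weaker condition.

\begin{theorem}[\cite{Leo11}]
A finite plan $\pi$ is optimal if there are $[-\infty,\infty)$-valued Borel functions $f,g$ such that
\begin{equation}\label{L}
\left\{\begin{array}{ll}
\fog\le c&\text{outside a $\Pc$-negligible set,}\\
\fog=c&\text{$\pi$-almost everywhere.}
\end{array}\right.\tag{L}
\end{equation}
\end{theorem}

The cost is lower semicontinuous in \cite{Leo11}; the Borel case follows from Theorem \ref{thm-BS}-(a) below. The converse fails in general. The irrational rotation example of L.~Ambrosio and A.~Pratelli \cite{AP03} has a finite cyclically monotone plan which is not optimal, and a variant of it has an optimal plan which violates \eqref{L}, see \cite[Example 2.3]{BLS12}. Accordingly, the necessary condition in \cite{Leo11} is an approximate one, and the dual maximizers in \cite{BLS12} are built from finitely additive measures.

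\subsection*{The aim of this paper}

We want to know when \eqref{L} characterizes optimality, and which sets it allows one to discard. Both questions are approached through the quantities that admissible plans are forced to conserve.

A property holds \emph{quasi-surely} if it holds almost everywhere for each admissible plan. A pair of Borel maps $u:A\to Y$, $v:B\to Y$ into a standard Borel space is \emph{invariant} if $u(a)=v(b)$ quasi-surely. By Lemma \ref{lem-comp}, there is a finest invariant pair
$$\alpha:A\to Z,\qquad\beta:B\to Z,$$
through which all the others factor almost everywhere. Let $m$ be the common law of $\alpha$ and $\beta$, and let
$$\mu=\int_Z\mu_z\,m(dz),\qquad\nu=\int_Z\nu_z\,m(dz)$$
be the corresponding disintegrations. We call $(\mu_z,\nu_z)$ the \emph{irreducible component} with \emph{label} $z$, and we set
$$S^*:=\{(a,b)\in S;\ \alpha(a)=\beta(b)\}.$$
Up to a $(\mu,\nu)$-negligible set, $S^*$ is determined by $\mu$, $\nu$ and $S$.

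\begin{definition}
The set $S$ is \emph{thick} for $(\mu,\nu)$ if
$$\mu_z\otimes\nu_z(S)>0\quad\text{for $m$-almost every }z.$$
\end{definition}

\begin{theorem}\label{thm-A}
Let $c:A\times B\to[0,\infty]$ be Borel. Assume that a finite plan exists and that $S$ is thick for $(\mu,\nu)$.
\begin{enumerate}
\item A Borel set $N$ is $\Pc$-negligible if and only if $N\cap S^*$ is $(\mu,\nu)$-negligible.
\item There are $[-\infty,\infty)$-valued Borel functions $f,g$ such that $\fog\le c$ at every point of $S^*$ and
$$\int\fog\,d\pi=\inf\eqref{MK}\quad\text{for all }\pi\in\Pc.$$
\item For a finite plan $\pi$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $\pi$ is optimal;
\item $\pi$ is $c$-cyclically monotone;
\item $\pi$ satisfies \eqref{L} for some pair of functions;
\item $\fog=c$ $\pi$-almost everywhere, with $f,g$ as in \emph{(2)}.
\end{enumerate}
\end{enumerate}
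\end{theorem}

Statement (2) does not require the existence of an optimal plan. When there is a single component, we may take $S^*=S$. The theorem then replaces the assumption $\mu\otimes\nu(S)=1$ of Theorem \ref{thm-known}-(a) by $\mu\otimes\nu(S)>0$. This positivity cannot be dropped, since the rotation example has a single component.

In general there are uncountably many components and they are not known explicitly. Our second result shows that thickness can nevertheless be deduced from the geometry of $S$.

\begin{theorem}\label{thm-B}
Assume that an admissible plan exists. The set $S$ is thick for $(\mu,\nu)$ in each of the following cases.
\begin{enumerate}[(a)]
\item The complement of $S$ is the union of a closed set and a $\mu\otimes\nu$-null set.
\item $A=B=\R^d$, $S=\{(a,b);\ b-a\in K\}$ for a convex Borel set $K$, and both $\mu$ and $\nu$ are absolutely continuous.
\item $A=B=M$ is a smooth strongly causal spacetime, $S$ is its causal order, and $\mu$ is absolutely continuous with respect to the volume measure of $M$ or of a smooth spacelike hypersurface. The measure $\nu$ is arbitrary.
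\end{enumerate}
In these cases, Theorem \ref{thm-A} applies to every nonnegative Borel cost which is finite exactly on $S$ and admits a finite plan.
\end{theorem}

\begin{remarks}\
\begin{enumerate}[-]
\item Case (a) includes all continuous $[0,\infty]$-valued costs. The two examples which motivated \eqref{L} belong to cases (a) and (b).
\item In case (b), the set $K$ need not be closed, bounded or strictly convex. The assumption on $\nu$ cannot be removed, see Proposition \ref{prop-ctex}.
\item Let $\tau$ be the time separation of $M$ and let $p>0$. Suppose that $\tau^p\le c_A\oplus c_B$, with $c_A$ and $c_B$ real-valued, Borel and integrable. Taking $c=c_A\oplus c_B-\tau^p$ on $S$, case (c) covers the maximization of $\int\tau^p\,d\pi$ over causal plans. Any amount of mass may travel along light rays.
\item Let $X$ be a complete connected Riemannian manifold and $r>0$. Place the marginals on $\{0\}\times X$ and $\{r\}\times X$ in the product spacetime $\R\times X$. Then (c) covers the speed limit $\mathrm{dist}(a,b)\le r$, for absolutely continuous $\mu$ and arbitrary $\nu$. The smallest feasible value of $r$ is included.
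\item We do not claim that thickness is necessary for the conclusions of Theorem \ref{thm-A}. Transport on Wiener space and on configuration spaces, also mentioned in \cite{Leo11}, is not treated here.
\end{enumerate}
\end{remarks}

Let us place these results among earlier ones. The passage from connectedness by finite chains to potentials is due to \cite{BGMS09} and rests on L.~R\"uschendorf's formula \cite{Rus96}. S.~Bianchini and L.~Caravenna \cite{BC09} derived optimality criteria from measurability assumptions on the chain relation. For continuous costs, potentials are constructed in \cite{ASW} under a strict Hall-type condition. The new step in Theorem \ref{thm-A} is that thickness forces connectedness, for every carrier of every admissible plan. The form of the theorem, with components, negligible sets and a quasi-sure dual, is modelled on martingale transport \cite{BNT17,DT19,OS}.

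The work closest to case (b) is that of S.~Bianchini with S.~Daneri \cite{BD18} and with M.~Bardelloni \cite{BB}. For norms and for finite convex costs, they decompose $\R^d$ into affine, essentially cyclically connected pieces, and they treat closed cone constraints along the way. Their decomposition is independent of the optimal plan when $\nu$ is absolutely continuous \cite[Theorem 9.2]{BB}, and an extension to infinite convex costs is outlined in \cite[Remark 1.6]{BB}. For closed $K$, the affine structure in Proposition \ref{prop-affine} should therefore be credited to them. We give a short independent proof, which covers every convex Borel set and leads to thickness.

In case (c), cyclical monotonicity is known to be sufficient for plans carried by timelike pairs, see Theorem \ref{thm-known}-(b) and \cite[Section 2.2]{CM}. M.~Kell and S.~Suhr \cite{KS} showed that the usual Lorentzian dual problem may have no solution. Potentials are obtained under additional assumptions in \cite{KS,Met}, and for relativistic costs at supercritical speed in \cite{BPP18}. Case (c) needs no timelike or supercritical assumption, and no regularity of the cost on $S$ beyond measurability.

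Theorem \ref{thm-A} is proved in Section \ref{sec-dual}. The three cases of Theorem \ref{thm-B} are proved in Sections \ref{sec-comp}, \ref{sec-convex} and \ref{sec-causal}.

\subsection*{Notation}
\begin{enumerate}[-]
\item A finite measure $\sigma$ on $A\times B$ has mass $\|\sigma\|$ and marginals $\sigma_A,\sigma_B$.
\item The \emph{law} of a variable under a finite measure is the image measure, without normalization.
\item The conditional laws of a plan $\gamma$ given one coordinate are $\gamma(\cdot|a)$ and $\gamma(\cdot|b)$.
\item The label of $p=(a,b)\in S^*$ is $z(p)=\alpha(a)=\beta(b)$. An admissible plan disintegrates as $\gamma=\int\gamma_z\,m(dz)$. For almost every $z$, the measure $\gamma_z$ is a coupling of $\mu_z$ and $\nu_z$ carried by the points of $S^*$ with label $z$.
\item Lebesgue measure is $\Leb$, its restriction to $E$ is $\Leb_E$, and $|E|=\Leb(E)$.
\end{enumerate}

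\section{The irreducible components}\label{sec-comp}

\subsection{Results from the literature}

\begin{theorem}[Kellerer \cite{Kel84}; see {\cite[Proposition 2.1]{BGMS09}}]\label{thm-Kel}
Let $\rho_1,\dots,\rho_n$ be probability measures on Polish spaces $X_1,\dots,X_n$ and let $G\subset X_1\times\dots\times X_n$ be Borel. Either some coupling of $\rho_1,\dots,\rho_n$ charges $G$, or there are $\rho_i$-null Borel sets $N_i$ such that each $x\in G$ satisfies $x_i\in N_i$ for some $i$.
\end{theorem}

\begin{theorem}[{\cite[Lemma 1.1 and Proposition 3.2]{BS11}}]\label{thm-BS}
Let $c:A\times B\to[0,\infty]$ be Borel and let $\pi,\pi'$ be finite plans.
\begin{enumerate}[(a)]
\item If $f,g$ are $[-\infty,\infty)$-valued Borel functions and $\fog\le c$ holds $(\pi+\pi')$-almost everywhere, then $\int\fog\,d\pi=\int\fog\,d\pi'$.
\item There are a Borel set $\Gamma\subset S$ carrying $\pi$ and a Borel function $e:\Gamma\to[0,\infty)$ such that $\int e\,d\pi\le\int c\,d\pi-\inf\eqref{MK}$ and
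\begin{equation}\label{eq-cycle}
\sum_{i=1}^n(c-e)(a_i,b_i)\le\sum_{i=1}^n c(a_{i+1},b_i),\qquad a_{n+1}=a_1,
\end{equation}
for all finite families of points $(a_i,b_i)\in\Gamma$.
\end{enumerate}
\end{theorem}

We also use three facts about Polish spaces \cite[Theorems 21.10, 29.26 and 18.1]{Kec95}.
\begin{enumerate}[-]
\item Analytic sets are universally measurable.
\item If $R\subset X\times Y$ is analytic and $(\rho_x)$ is a Borel probability kernel, then $x\mapsto\rho_x(\{y;(x,y)\in R\})$ is universally measurable.
\item A Borel map on a Borel set has a universally measurable right inverse on its image. Given a finite measure on the image, this inverse is Borel on a Borel set of full measure. We call this the \emph{selection theorem}.
\end{enumerate}

\subsection{Construction of the components}

\begin{lemma}\label{lem-comp}
There are a plan $\gamma^o\in P_S$ and an invariant pair $(\alpha,\beta)$ with values in $Z=\R^{\mathbb N}$ which have the following property. If $u,v$ are universally measurable maps into a standard Borel space and $u(a)=v(b)$ $\gamma^o$-almost everywhere, then for some Borel map $\phi$,
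$$u=\phi\circ\alpha\quad\mu\text{-a.e.},\qquad v=\phi\circ\beta\quad\nu\text{-a.e.}$$
\end{lemma}

\begin{proof}
For $\gamma\in P_S$, let $H_\gamma$ be the set of $(u,v)\in L^2(\mu)\times L^2(\nu)$ such that $u(a)=v(b)$ $\gamma$-almost everywhere. It is closed. By the Lindel\"of property, $H:=\bigcap_\gamma H_\gamma$ is the intersection of a sequence $(H_{\gamma_n})_{n\ge1}$. Thus $H=H_{\gamma^o}$ with $\gamma^o=\sum2^{-n}\gamma_n$.

Choose Borel representatives $(u_n,v_n)$ of a dense sequence in $H$, and put $\alpha=(u_n)_n$, $\beta=(v_n)_n$. This pair is invariant. Given $u,v$ as in the statement, we may assume that their target space is a Borel subset $Y$ of $[0,1]$. Then $(u,v)\in H$, so it is the almost everywhere limit of some sequence $(u_{n_k},v_{n_k})_k$. Take $\phi(z)=\limsup_kz_{n_k}$ when this number is in $Y$, and a fixed point of $Y$ otherwise.
\end{proof}

A finite measure $\sigma\ge0$ is a \emph{subplan} if $\epsilon\sigma\le\gamma$ for some $\epsilon>0$ and $\gamma\in P_S$. Subplans are stable under finite sums and under passing to a smaller measure. Quasi-sure properties hold almost everywhere for every subplan. We shall often use the following rule:
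\begin{equation}\label{eq-rule}
\begin{array}{c}
\text{if $\sigma$ is a subplan, then every measure $\sigma'\ge0$ carried by $S$}\\
\text{with the same marginals as $\sigma$ is a subplan.}
\end{array}
\end{equation}
Indeed, $\gamma-\epsilon\sigma+\epsilon\sigma'$ is admissible.

\begin{lemma}\label{lem-rect}
Let $\sigma\ne0$ be a subplan carried by a Borel rectangle $R$ such that $\mu\otimes\nu(R\setminus S)=0$. Then $\sigma$-almost all points have the same label $z$. This label is an atom of $m$, and $\mu_z\otimes\nu_z(S)>0$.
\end{lemma}

\begin{proof}
The measure $\sigma_A\otimes\sigma_B/\|\sigma\|$ is carried by $S$, so it is a subplan by \eqref{eq-rule}. Hence $\alpha(a)=\beta(b)$ almost everywhere for a product measure. This forces both sides to equal a constant $z$. It follows that $m(\{z\})>0$, and that $\sigma_A$ and $\sigma_B$ are dominated by multiples of $\mu_z$ and $\nu_z$. Therefore $\mu_z\otimes\nu_z$ charges $S$.
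\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-B}-(a)]
The complement of the closed set is a countable union of open rectangles $R$ with $\mu\otimes\nu(R\setminus S)=0$. These rectangles cover $S$. Apply Lemma \ref{lem-rect} to the nonzero restrictions of $\gamma^o$ to them.
\end{proof}

\subsection{A zero-one law}

For $p=(a,b)$ and $p'=(a',b')$, write
$$p\to p'\quad\text{if}\quad(a',b)\in S^*.$$
Fix $\pi\in P_S$ and a Borel set $\Gamma\subset S^*$ carrying $\pi$. For $p,p'\in\Gamma$, write $p\reach p'$ if there is a chain $p\to p_1\to\dots\to p_n\to p'$ with $n\ge1$ and all $p_i$ in $\Gamma$. This relation is analytic, reflexive and transitive, and it preserves labels. A set $G\subset\Gamma$ is \emph{forward closed} if no arrow leads from $G$ to $\Gamma\setminus G$. It is \emph{backward closed} if $\Gamma\setminus G$ is forward closed.

\begin{lemma}\label{lem-01}
If $G\subset\Gamma$ is universally measurable and is forward or backward closed, then $\pi_z(G)\in\{0,1\}$ for $m$-almost every $z$.
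\end{lemma}

\begin{proof}
We may suppose that $G$ is forward closed. Choose $\sigma$-compact sets $G_1\subset G$ and $G_2\subset\Gamma\setminus G$ whose union carries $\pi$. Their projections $A_i$ and $B_i$ are Borel. Since no arrow leads from $G_1$ to $G_2$,
$$(A_2\times B_1)\cap S^*=\emptyset.$$
As $G_1,G_2\subset S^*$, this implies $A_1\cap A_2=\emptyset$ and $B_1\cap B_2=\emptyset$. Hence $\mu(A_i)=\nu(B_i)=\pi(G_i)$.

Any $\gamma\in P_S$ is carried by $S^*$, so $\gamma(A_2\times B_1)=0$. This gives
$$\gamma(A_1\times B_1)=\nu(B_1)=\mu(A_1).$$
The pair $(\1_{A_1},\1_{B_1})$ is therefore invariant. By Lemma \ref{lem-comp}, we have $\1_G(a,b)=\1_{A_1}(a)=\phi(\alpha(a))$ $\pi$-almost everywhere, for some $\phi$.
\end{proof}

\begin{proposition}\label{prop-conn}
Assume that $S$ is thick. For every $\pi\in P_S$ and every Borel set $\Gamma\subset S^*$ carrying $\pi$, there is a Borel set $\Gamma_0\subset\Gamma$ carrying $\pi$ such that $p\reach p'$ whenever $p,p'\in\Gamma_0$ have the same label.
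\end{proposition}

\begin{proof}
Consider the universally measurable functions on $\Gamma$
$$r^+(p)=\pi_{z(p)}(\{p';\ p\reach p'\}),\qquad r^-(p)=\pi_{z(p)}(\{p';\ p'\reach p\}).$$
For almost every $z$, each $p=(a,b)\in\Gamma$ with label $z$ satisfies
$$r^+(p)\ge\pi_z(\{p';\ p\to p'\})=\mu_z(\{a';\ (a',b)\in S\}).$$
Integrating in $p$, we obtain $\int r^+d\pi_z\ge\mu_z\otimes\nu_z(S)>0$. The set $\{r^+>0\}$ is backward closed, so Lemma \ref{lem-01} shows that $r^+>0$ $\pi$-almost everywhere.

Suppose that $0<r^+<1$ on a Borel set $Q$ with $\pi(Q)>0$. The selection theorem gives a Borel set $Z'$ with $m(Z')>0$ and a Borel map $q:Z'\to Q$ such that $q(z)$ has label $z$. The set
$$\{p\in\Gamma;\ z(p)\in Z',\ q(z(p))\reach p\}$$
is analytic and forward closed. For almost every $z\in Z'$, its $\pi_z$-measure is $r^+(q(z))\in(0,1)$. This contradicts Lemma \ref{lem-01}.

Thus $r^+=1$ almost everywhere. The same argument with reversed arrows gives $r^-=1$ almost everywhere. Let $\Gamma_0$ be a Borel carrier on which $r^+=r^-=1$. If $p,p'\in\Gamma_0$ have label $z$, then $p\reach p''\reach p'$ for $\pi_z$-almost every $p''$.
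\end{proof}

\section{Negligible sets, dual attainment and optimality}\label{sec-dual}

In this section $S$ is thick. We first run the construction of potentials from \cite{Rus96,BGMS09,BS11} in all the components at once.

\begin{lemma}\label{lem-pot}
Let $\pi\in P_S$, let $\Gamma\subset S$ be a Borel carrier of $\pi$, and let $e:\Gamma\to[0,\infty)$ be a Borel function satisfying \eqref{eq-cycle}. There are $[-\infty,\infty)$-valued Borel functions $f,g$ such that $\fog\le c$ on $S^*$ and $\fog\ge c-e$ $\pi$-almost everywhere.
\end{lemma}

\begin{proof}
We may assume that $\Gamma\subset S^*$. Take $\Gamma_0$ as in Proposition \ref{prop-conn}. By the selection theorem, there are a Borel set $Z_0$ of full measure and a Borel map $q:Z_0\to\Gamma_0$ such that $q(z)$ has label $z$. Remove from $\Gamma$ and $\Gamma_0$ the points whose label is outside $Z_0$. This does not affect the remaining chains.

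Put $c^*=c$ on $S^*$ and $c^*=\infty$ elsewhere. For $a\in\alpha^{-1}(Z_0)$, define
$$f(a)=\inf\sum_{i=0}^n\big[c^*(a_{i+1},b_i)-(c-e)(a_i,b_i)\big].$$
The infimum is over $n\ge0$ and $(a_i,b_i)\in\Gamma$, with $(a_0,b_0)=q(\alpha(a))$ and $a_{n+1}=a$. The sets $\{f<t\}$ are analytic. Appending one term to the sum gives
\begin{equation}\label{eq-step}
f(a')\le f(a)+c(a',b)-(c-e)(a,b),\qquad(a,b)\in\Gamma,\ (a',b)\in S^*.
\end{equation}
By \eqref{eq-cycle}, the function $f$ is nonnegative at the first coordinate of each $q(z)$.

Let $p=(a,b)\in\Gamma_0$ have label $z$. From $q(z)\reach p$ we get $f(a)<\infty$. Applying \eqref{eq-step} along a chain from $p$ to $q(z)$, we get $f(a)>-\infty$. Hence $f$ is finite and Borel on some Borel set $A_0\subset\alpha^{-1}(Z_0)$ with $\mu(A_0)=1$. Redefine $f=-\infty$ outside $A_0$, and set
$$g(b)=\inf_{a'\in A_0}\big[c^*(a',b)-f(a')\big].$$
This function is universally measurable. For $(a,b)\in\Gamma$ with $a\in A_0$, inequality \eqref{eq-step} yields
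$$(c-e)(a,b)-f(a)\le g(b)\le c(a,b)-f(a).$$
So $g$ is finite and Borel on a Borel set of full $\nu$-measure. Redefine $g=-\infty$ outside this set. The resulting pair has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-A}]
\Bul{Proof of (1)} Finite plans are carried by $S^*$ and vanish on $(\mu,\nu)$-negligible sets. This proves one implication.

Suppose now that $N\cap S^*$ is not $(\mu,\nu)$-negligible. By Theorem \ref{thm-Kel}, it is charged by some $\rho\in\Pmn$. Fix a finite plan $\pi$, and define a probability measure on the couples $p=(a,b)$, $p'=(a',b')$ by
$$\theta(dp\,dp')=\rho(da\,db')\,\pi(db|a)\,\pi(da'|b').$$
Both $p$ and $p'$ have law $\pi$. For $n\ge1$, let $G_n$ be the Borel set of all $((p,p'),p_1,\dots,p_n)$ such that
$$(a,b')\in N\cap S^*\quad\text{and}\quad p\to p_1\to\dots\to p_n\to p'.$$

We claim that some $G_n$ is charged by a coupling of $\theta,\pi,\dots,\pi$. Otherwise, apply Theorem \ref{thm-Kel} for each $n$. We obtain a $\theta$-null set $N_0$ and a Borel carrier $\Gamma\subset S^*$ of $\pi$ such that no element of any $G_n$ has $(p,p')\notin N_0$ and all $p_i\in\Gamma$. Let $\Gamma_0$ be given by Proposition \ref{prop-conn}. There is a couple $(p,p')\in\Gamma_0^2\setminus N_0$ with $(a,b')\in N\cap S^*$. Its two members have the same label, so $p\reach p'$. This contradiction proves the claim.

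Write $p_0=p$, $p_{n+1}=p'$, $p_i=(a_i,b_i)$ and $a_{n+2}=a_0$. On $G_n$, the costs $c(a_{i+1},b_i)$, $0\le i\le n+1$, are finite. Restrict the coupling to a subset of $G_n$ of positive measure on which they are bounded. With laws taken under this restriction, put
$$\pi'=\pi+\frac1{n+2}\sum_{i=0}^{n+1}\big[\law(a_{i+1},b_i)-\law(a_i,b_i)\big].$$
Since $\law(a_i,b_i)\le\pi$ for each $i$, this is a finite plan. It dominates $\law(a_0,b_{n+1})/(n+2)$, so it charges $N$.

\Bul{Proof of (2)} Fix a finite plan $\pi$. Theorem \ref{thm-BS}-(b) and Lemma \ref{lem-pot} provide $f,g$ with $\fog\le c$ on $S^*$ and
$$\int\fog\,d\pi\ge\int(c-e)\,d\pi\ge\inf\eqref{MK}.$$
By Theorem \ref{thm-BS}-(a), every finite plan $\pi'$ satisfies
$$\int\fog\,d\pi=\int\fog\,d\pi'\le\int c\,d\pi'.$$
Take the infimum over $\pi'$.

\Bul{Proof of (3)} By (2), we have $\int(c-\fog)\,d\pi=\int c\,d\pi-\inf\eqref{MK}$, and the integrand is nonnegative almost everywhere. So (i) and (iv) are equivalent. Clearly (iv) implies (iii), and (iii) implies (i) by Theorem \ref{thm-BS}-(a).

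If $\pi$ is optimal, the function $e$ of Theorem \ref{thm-BS}-(b) vanishes almost everywhere, which gives (ii). Finally, (ii) implies (iii) by Lemma \ref{lem-pot} with $e=0$.
\end{proof}

\section{Convex constraints}\label{sec-convex}

We now work under the assumptions of Theorem \ref{thm-B}-(b). We first show that each component lies in a pair of parallel affine subspaces. We then find two points of its supports whose difference is interior to $K$, relative to these subspaces.

\subsection{Crossing trajectories}

For $0<t<1$, put $I_t(a,b)=(1-t)a+tb$. Suppose that $I_t(a,b)=I_t(a',b')$, and let $x=b-a$, $x'=b'-a'$. Then
\begin{equation}\label{eq-cross}
\begin{gathered}
b-a'=(1-t)x+tx',\qquad b'-a=tx+(1-t)x',\\
a'-a=\frac t{1-t}\,(b-b').
\end{gathered}
\end{equation}
In particular, two allowed trajectories which cross may exchange their endpoints. We produce crossings by showing that two interpolated measures must overlap. This idea comes from the work on optimal maps of N.~Gigli \cite{Gig12} and of F.~Cavalletti and M.~Huesmann \cite{CH15}.

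\begin{lemma}\label{lem-interp}
Let $C\subset\R^d$ be compact and convex. Let $\sigma$ be a finite measure with bounded support, carried by $\{b-a\in C\}$, with $\sigma_A\le\Leb$. There is a measure $\tilde\sigma$ with the same marginals, also carried by $\{b-a\in C\}$, such that
$$(I_t)_\#\tilde\sigma\le(1-t)^{-d}\,\Leb,\qquad0<t<1.$$
\end{lemma}

\begin{proof}
For $0<\epsilon<1$, let $\sigma_\epsilon$ be obtained from $\sigma$ by moving $b$, by at most $\epsilon$, to a point of a finite set. The function $h_\epsilon(x)=\mathrm{dist}(x,C)^2+\epsilon|x|^2$ is strictly convex. Let $\tilde\sigma_\epsilon$ minimize the integral of $h_\epsilon(b-a)$ among the measures with the marginals of $\sigma_\epsilon$. The minimum is $O(\epsilon)$.

The support of $\tilde\sigma_\epsilon$ is cyclically monotone for this continuous cost \cite[Theorem 2.3]{GM96}. Two distinct points with the same image under $I_t$ have different displacements. By \eqref{eq-cross}, exchanging their endpoints would strictly lower the cost. Thus $I_t$ is injective on the support.

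Write $\tilde\sigma_\epsilon=\sum_j\rho_j\otimes\delta_{b_j}$, with distinct points $b_j$ and $\rho_j\le\Leb$. The images of the summands under $I_t$ have disjoint supports, and each is at most $(1-t)^{-d}\Leb$. So $\tilde\sigma_\epsilon$ satisfies the stated bound. Any weak cluster point as $\epsilon\to0$ has all the required properties.
\end{proof}

\begin{lemma}\label{lem-cross}
Let $\gamma,\gamma'\in P_S$ and let $F,F'$ be bounded Borel sets. Let $E$ be a compact set on which $d\mu/d\Leb$, $\gamma(F|a)$ and $\gamma'(F'|a)$ are bounded below by a positive constant. For each $s>0$, there is a finite measure $\theta_s$ on the quadruples $(a,b,a',b')$ such that
\begin{enumerate}[(i)]
\item $\|\theta_s\|\to|E|$ as $s\to0$;
\item the laws of $a$ and $a'$ are at most $\Leb_E$;
\item the laws of $(a,b)$ and $(a',b)$ are subplans;
\item $b\in F$, $b'\in F'$ and $a'-a=s(b-b')$ almost everywhere.
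\end{enumerate}
\end{lemma}

\begin{proof}
The measure
$$\sigma(da\,db)=\Leb_E(da)\,\frac{\1_F(b)\,\gamma(db|a)}{\gamma(F|a)}$$
is a subplan with first marginal $\Leb_E$. Define $\sigma'$ in the same way from $\gamma'$ and $F'$. Let $t=s/(1+s)$.

By inner regularity, some compact subset of $K$ contains $b-a$ except on a set of $(\sigma+\sigma')$-measure at most $t$. Its convex hull $C$ is compact and contained in $K$. Restrict $\sigma$ and $\sigma'$ to $\{b-a\in C\}$ and apply Lemma \ref{lem-interp}. By \eqref{eq-rule}, the resulting measures $\tilde\sigma,\tilde\sigma'$ are subplans. Each has mass at least $|E|-t$.

Let $R$ bound $|b-a|$ on $E\times(F\cup F')$, and let $E_t$ be the closed $Rt$-neighborhood of $E$. The images of $\tilde\sigma$ and $\tilde\sigma'$ under $I_t$ are both at most $(1-t)^{-d}\Leb_{E_t}$. Their minimum $\lambda$ therefore satisfies
$$|E|\ge\|\lambda\|\ge2(|E|-t)-(1-t)^{-d}|E_t|.$$
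The right-hand side tends to $|E|$ as $t\to0$, because $E$ is compact. Disintegrate $\tilde\sigma$ and $\tilde\sigma'$ with respect to $I_t$, and put
$$\theta_s=\int\tilde\sigma(\cdot|I_t=y)\otimes\tilde\sigma'(\cdot|I_t=y)\,\lambda(dy).$$
The laws of $(a,b)$ and $(a',b')$ are at most $\tilde\sigma$ and $\tilde\sigma'$. Together with \eqref{eq-cross}, this gives (i), (ii) and (iv). By \eqref{eq-cross} and the convexity of $K$, the measure $\law(a',b)+\law(a,b')$ is carried by $S$. It has the same marginals as the subplan $\law(a,b)+\law(a',b')$, so (iii) follows from \eqref{eq-rule}.
\end{proof}

\subsection{The affine structure of the components}

We use a plan with maximal conditional supports, as H.~De March and N.~Touzi do for martingales \cite{DT19}. Let $\mathcal U$ be a countable base of open balls of $\R^d$. The set $P_S$ is stable under countable convex combinations. Hence, for each $U\in\mathcal U$, the family of sets $\{a;\gamma(U|a)>0\}$, $\gamma\in P_S$, has a largest member up to $\mu$-null sets. The same holds in the variable $b$. A further countable convex combination gives $\gamma^*\in P_S$ which realizes all these maxima. With
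$$T(a)=\supp\gamma^*(\cdot|a),\qquad T'(b)=\supp\gamma^*(\cdot|b),$$
we obtain
\begin{equation}\label{eq-max}
b\in T(a)\quad\text{and}\quad a\in T'(b)\qquad\text{quasi-surely.}
\end{equation}

Let $V(a)$ and $W(b)$ be the linear subspaces parallel to $\aff T(a)$ and $\aff T'(b)$. These affine and linear subspaces depend on the point in a Borel way. To see this, take dense sequences of Borel selections of $T$ and $T'$ and apply the Gram-Schmidt procedure to their differences.

\begin{proposition}\label{prop-affine}
Quasi-surely, $V(a)=W(b)$. For almost every $z$ there are affine subspaces $A_z$ and $B_z$, with the same direction $V_z$ and Borel in $z$, such that $\mu_z(A_z)=\nu_z(B_z)=1$. Moreover, $\aff T(a)=B_{\alpha(a)}$ for $\mu$-almost every $a$.
\end{proposition}

\begin{proof}
Suppose that some $\gamma\in P_S$ charges $\{V(a)\not\subset W(b)\}$. At a point of this set with $b\in T(a)$, the set $T(a)$ is not contained in $b+W(b)$. So some $U\in\mathcal U$ satisfies $\gamma^*(U|a)>0$ and $U\cap(b+W(b))=\emptyset$. Since $\mathcal U$ is countable, we can find one ball $U$ and a bounded Borel set
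$$F\subset\{b;\ U\cap(b+W(b))=\emptyset\}$$
such that $\gamma(F|a)>0$ and $\gamma^*(U|a)>0$ on a set of positive $\mu$-measure. As $\mu$ is absolutely continuous, this set contains a compact set $E$ with $|E|>0$ to which Lemma \ref{lem-cross} applies, with $\gamma'=\gamma^*$ and $F'=U$.

For small $s$ we have $\theta_s\ne0$. By (iii) and \eqref{eq-max}, both $a$ and $a'$ belong to $T'(b)$ almost everywhere. Hence
$$b'=b-(a'-a)/s\in b+W(b).$$
This is incompatible with $b\in F$ and $b'\in U$. We have shown that $V(a)\subset W(b)$ quasi-surely. The opposite inclusion follows by exchanging the marginals and replacing $K$ by $-K$. This is where the absolute continuity of $\nu$ is used.

With \eqref{eq-max}, we deduce that quasi-surely
$$\big(a+V(a),\ \aff T(a)\big)=\big(\aff T'(b),\ b+W(b)\big).$$
The left-hand side depends only on $a$ and the right-hand side only on $b$. By Lemma \ref{lem-comp}, their common value is a Borel function $(A_z,B_z)$ of the label.
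\end{proof}

\subsection{Thickness}

Let $k\ge1$. Call $(U_0,\dots,U_k)\in\mathcal U^{k+1}$ a \emph{frame} if, for every choice of $b_i\in U_i$, the following holds:
\begin{enumerate}[-]
\item the vectors $b_i-b_0$, $1\le i\le k$, are linearly independent;
\item every $w\in\sum_{i=1}^k(U_i-U_0)$ which lies in their span has all its coordinates in $(0,2)$ in this basis.
\end{enumerate}
Sufficiently small balls around $k+1$ affinely independent points form a frame. Indeed, the coordinates of the orthogonal projection of $w$ on the span depend continuously on $(b_0,\dots,b_k,w)$, and they all equal $1$ when $w=\sum_i(b_i-b_0)$.

\begin{proof}[Proof of Theorem \ref{thm-B}-(b)]
Suppose that $\mu_z\otimes\nu_z(S)=0$ on a Borel set $Z'$ with $m(Z')>0$. We may assume that the conclusions of Proposition \ref{prop-affine} hold on $Z'$ and that $\dim V_z=k$ is constant there. If $k=0$, then $\mu_z\otimes\nu_z$ is the only coupling of two Dirac measures. It equals $\gamma^*_z$ and is carried by $S$ for almost every $z\in Z'$, which is excluded. So $k\ge1$.

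Almost every $a\in\alpha^{-1}(Z')$ has the following properties, where $z=\alpha(a)$:
\begin{equation}\label{eq-good}
a\in\supp\mu_z,\qquad\gamma^*\big((a+K)\cap\supp\nu_z\,\big|\,a\big)=1,\qquad\aff T(a)=B_z.
\end{equation}
By the last one, there is a frame all of whose balls are charged by $\gamma^*(\cdot|a)$. There are countably many frames. We can therefore fix a frame $(U_0,\dots,U_k)$ and a compact set $E\subset\alpha^{-1}(Z')$ with $|E|>0$ such that, on $E$, \eqref{eq-good} holds and the functions $d\mu/d\Leb$ and $\gamma^*(U_i|a)$ are bounded below by a positive constant.

For $1\le i\le k$, apply Lemma \ref{lem-cross} with $\gamma=\gamma'=\gamma^*$, $F=U_0$ and $F'=U_i$. Let $\kappa_i$ be the law of $(a,a')$. By (iii) and (iv), it is carried by
$$R_i=\{(a,a')\in E^2;\ \alpha(a)=\alpha(a'),\ a-a'\in s(U_i-U_0)\}.$$
Fix $s<1/(2k)$ so small that $\sum_i(|E|-\|\kappa_i\|)<|E|$. By (ii), each $\kappa_i$ can be completed to a coupling of $\Leb_E$ with itself by adding mass $|E|-\|\kappa_i\|$. Glue these $k$ couplings into a measure of mass $|E|$ on $E^{k+1}$. The set where $(a_{i-1},a_i)\notin R_i$ for some $i$ has mass less than $|E|$. Hence there are points $a_0,a_k\in E$ with the same label $z\in Z'$ and
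$$a_0-a_k=sw,\qquad w\in\sum_{i=1}^k(U_i-U_0).$$
Both points lie in $A_z$, so $w\in V_z$.

By \eqref{eq-good}, we may choose $b_i\in U_i\cap(a_0+K)\cap\supp\nu_z$ for $0\le i\le k$. These points lie in $B_z$, so the vectors $b_i-b_0$ form a basis of $V_z$. By the frame property,
$$b_0-a_k=(b_0-a_0)+s\sum_{i=1}^kw_i\,(b_i-b_0),\qquad0<w_i<2.$$
Thus $b_0-a_k$ is in the relative interior of the simplex with vertices $b_i-a_0\in K$. This relative interior is contained in $K$ and is open in $B_z-A_z$. It follows that $S$ contains a neighborhood of $(a_k,b_0)$ in $A_z\times B_z$. Since $(a_k,b_0)\in\supp(\mu_z\otimes\nu_z)$, we get $\mu_z\otimes\nu_z(S)>0$, a contradiction.
\end{proof}

\section{Causal constraints}\label{sec-causal}

We turn to Theorem \ref{thm-B}-(c). Here $M$ is a smooth, connected, time-oriented Lorentzian manifold of dimension at least two, and it is strongly causal. Its metric $\langle\cdot,\cdot\rangle$ has signature $(-,+,\dots,+)$. We write $a\le b$ for the causal order, $a<b$ if in addition $a\ne b$, and $a\ll b$ if a future timelike curve leads from $a$ to $b$. The measure $\mu$ is absolutely continuous on $\Sigma$, which is either $M$ or a smooth embedded spacelike hypersurface.

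\subsection{Causality}

The following facts are standard \cite[Chapters 10 and 14]{ON83}.
\begin{enumerate}[(C1)]
\item The relation $\ll$ is open, and $a\ll b\le b'$ implies $a\ll b'$.
\item If a piecewise smooth future causal curve from $a$ to $b$ is not a reparametrized null geodesic, then $a\ll b$.
\item The relation $\le$ is a partial order, and inextendible null geodesics have closed images.
\end{enumerate}
Only (C3) uses strong causality. We call the images in (C3) \emph{light lines}. Each of them is totally ordered by $\le$. The closed subsets of $M$ form a standard Borel space for the Effros structure. The light line tangent to a null vector is a Borel function of that vector, since the vectors whose geodesic meets a given open set form an open set.

\begin{lemma}\label{lem-var}
Let $a\in\Sigma$ and let $\xi$ be a future null vector at $a$.
\begin{enumerate}[(a)]
\item There is $w\in T_a\Sigma$ with $\langle\xi,w\rangle>0$. If $\xi'$ is a future null vector at $a$ which is not proportional to $\xi$, one can also require $\langle\xi',w\rangle<0$.
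\item Let $x_n,x_n'\to a$ in $\Sigma$ and $t_n\downarrow0$. Assume that $(x_n'-x_n)/t_n\to w$ in a chart of $\Sigma$, with $\langle\xi,w\rangle>0$. Let $\xi_n$ be future null vectors at $x_n$, in the domain of $\exp$, with $\xi_n\to\xi$. Then $x_n'\ll\exp_{x_n}\xi_n$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\Bul{Proof of (a)} The space $T_a\Sigma$ contains a spacelike hyperplane of $T_aM$. Let $e_0$ be its future unit normal. Up to positive factors, $\xi=e_0+e$ and $\xi'=e_0+e'$, with distinct unit vectors $e,e'$ in the hyperplane. Take $w=e$ for the first assertion and $w=e-e'$ for the second.

\Bul{Proof of (b)} Choose $r\in(0,1]$ so small that, for large $n$, the geodesic segments from $x_n$ to $y_n=\exp_{x_n}(r\xi_n)$ stay in a compact subset of a convex normal neighborhood of $a$. There the function $Q(x,y)=\langle\exp_x^{-1}y,\exp_x^{-1}y\rangle$ is smooth, and its differential in $x$ is $-2\langle\exp_x^{-1}y,\cdot\rangle$. Since $Q(x_n,y_n)=0$,
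$$Q(x_n',y_n)=-2rt_n\langle\xi,w\rangle+o(t_n).$$
For large $n$, the vector $\exp_{x_n'}^{-1}y_n$ is therefore timelike. It tends to $r\xi$, so it is future directed. Thus $x_n'\ll y_n\le\exp_{x_n}\xi_n$, and (C1) applies.
\end{proof}

We shall combine this lemma with Lebesgue's density theorem, in the manner of \cite{CDP11,JS12}. If $a$ is a density point of $D\subset\Sigma$ and $w\in T_a\Sigma$, then in a chart the distance from $a+tw$ to $D$ is $o(t)$ as $t\downarrow0$.

\subsection{Thickness}

\begin{proof}[Proof of Theorem \ref{thm-B}-(c)]
Let $\gamma^o$ be as in Lemma \ref{lem-comp}. Put
$$Z'=\{z;\ \mu_z\otimes\nu_z(S)=0\},$$
and suppose that $m(Z')>0$.

\Bul{Step 1: $Z'$ contains no atom of $m$}
Let $z$ be an atom of $m$. Then $\mu_z$ is absolutely continuous on $\Sigma$. We claim that $\gamma^o_z$ is not carried by the diagonal. Otherwise, let $u$ and $v$ be the identity on $\alpha^{-1}(z)$ and $\beta^{-1}(z)$ respectively, and a common constant elsewhere. Lemma \ref{lem-comp} would show that $\mu_z$ is a Dirac measure.

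We can therefore find $a<b$ such that $b\in\supp\nu_z$ and $a\in\supp\mu_z$ is a density point of $\Sigma\cap\supp\mu_z$. By (C2), either $a\ll b$ or $b=\exp_a\xi$ with $\xi$ future null. In the second case, Lemma \ref{lem-var} with $x_n=a$ provides $a'\in\supp\mu_z$ such that $a'\ll b$. In both cases the open relation $\ll$ meets $\supp(\mu_z\otimes\nu_z)$. So $z\notin Z'$.

We also note that \emph{$\nu_z$ has no atom for almost every $z\in Z'$}. Indeed, suppose that $\gamma^o_z$ couples $\mu_z$ and $\nu_z$ on $S$, and that $\nu_z(\{b\})>0$. Then $\mu_z(\{a;a\le b\})\ge\nu_z(\{b\})>0$, so $z\notin Z'$.

\Bul{Step 2: no exchange creates a timelike pair}
Let $\sigma$ be the normalized restriction of $\gamma^o$ to the points with label in $Z'$. We claim that $\sigma$ is carried by a Borel set $\Gamma\subset S^*\cap(\Sigma\times M)$, with all its labels in $Z'$, such that
\begin{equation}\label{eq-two}
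\text{no }(a,b),(a',b')\in\Gamma\text{ satisfy both }a\le b'\text{ and }a'\ll b.
\end{equation}
Otherwise, by Theorem \ref{thm-Kel}, a coupling of $\sigma$ with itself charges the set $\{a\le b',\ a'\ll b\}$. Restrict the coupling to this set. By \eqref{eq-rule}, the measure $\law(a,b')+\law(a',b)$ is a subplan. Its labels are in $Z'$. It charges the open relation $\ll$, hence some open rectangle contained in $S$. Lemma \ref{lem-rect} then contradicts Step 1.

Taking the two points equal in \eqref{eq-two}, we see that $\Gamma$ contains no timelike pair.

\Bul{Step 3: almost every source uses at most one null direction}
Put $\Gamma(a)=\{b;(a,b)\in\Gamma\}$. Let $\Xi(a)$ be the set of future null vectors $\xi$ at $a$ such that $\exp_a\xi$ is defined and belongs to $\Gamma(a)$. By (C2), every point of $\Gamma(a)\setminus\{a\}$ is of this form.

For $O$ in a countable base of open sets of $TM$, the set
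$$D_O=\{a\in\Sigma;\ \Xi(a)\cap O\ne\emptyset\}$$
is analytic. Almost every $a\in\Sigma$ is a density point of each $D_O$ which contains it. Suppose that such a point $a$ has two nonproportional vectors $\xi,\xi'\in\Xi(a)$. Choose $w\in T_a\Sigma$ with $\langle\xi,w\rangle>0>\langle\xi',w\rangle$. Letting $O$ shrink to $\xi'$, we find $t_n\downarrow0$, points $a_n\in\Sigma$ and vectors $\xi_n'\in\Xi(a_n)$ such that
$$(a_n-a)/t_n\to w,\qquad\xi_n'\to\xi'.$$
Apply Lemma \ref{lem-var}-(b) twice, with the directions $w$ and $-w$. For large $n$, it gives
$$a_n\ll\exp_a\xi\qquad\text{and}\qquad a\ll\exp_{a_n}\xi_n'.$$
This contradicts \eqref{eq-two}. After removing a $\mu$-null Borel set of sources from $\Gamma$, we may assume that the vectors of $\Xi(a)$ are proportional for every $a$.

\Bul{Step 4: the shape of $\Gamma$}
View $\Gamma$ as a bipartite graph between its sources and its targets, and call its connected components \emph{clusters}. A source $a$ is \emph{split} if $\Gamma(a)$ has at least two points. In that case $\Xi(a)$ determines a light line $L(a)$, which contains $a$ and $\Gamma(a)$. A target $b$ is a \emph{junction} if $b\in\Gamma(a_1)\cap\Gamma(a_2)$ for two split sources with $L(a_1)\ne L(a_2)$.

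Let $b,a_1,a_2$ be such points. We first check that $a_1\ne b$ and $a_2\ne b$. If, say, $a_2=b$, then $a_1<b$, and the split source $a_2$ has a target $b''>b$ on $L(a_2)$. The path from $a_1$ to $b$ along $L(a_1)$ and then to $b''$ along $L(a_2)$ has a corner. So $a_1\ll b''$ by (C2), and the points $(a_2,b'')$, $(a_1,b)$ violate \eqref{eq-two}.

Thus two null segments, issued from $a_1$ and $a_2$, arrive at $b$ with different directions. This implies:
\begin{equation}\label{eq-junction}
\text{if $b$ is a junction, no $(a',b')\in\Gamma$ satisfies $a'\le b<b'$.}
\end{equation}
Indeed, a causal curve from $b$ to $b'$ makes a corner with at least one of the two segments. Then $a_i\ll b'$ for some $i$, and the points $(a',b')$, $(a_i,b)$ violate \eqref{eq-two}.

We deduce that \emph{a cluster contains at most one junction}. If not, take a shortest path $b_0,a_1,b_1,\dots,a_n,b_n$ in the graph between two distinct junctions. All the $a_i$ are split and no intermediate $b_i$ is a junction. Hence the lines $L(a_i)$ coincide, and the $b_i$ are totally ordered. Reversing the path if necessary, assume that $b_0<b_n$. For the first index $i$ with $b_0<b_i$, we have
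$$a_i\le b_{i-1}\le b_0<b_i.$$
This contradicts \eqref{eq-junction}.

\Bul{Step 5: junctions are negligible}
The set of split sources, the set of junctions and the relation of lying in the same cluster are analytic. For a source $a$ and a target $b$, let $u(a)$ and $v(b)$ be the junctions of their clusters, when these exist. In all other cases, including at the points which are not vertices of $\Gamma$, let $u$ and $v$ take an additional value $*$. The preimages of Borel subsets of $M$ are analytic, so $u$ and $v$ are universally measurable.

Now $\gamma^o$-almost every $(a,b)$ either belongs to $\Gamma$ or has its label outside $Z'$. In both cases $u(a)=v(b)$. By Lemma \ref{lem-comp}, we have $v=\phi\circ\beta$ almost everywhere. So $\nu$-almost every junction satisfies $b=\phi(\beta(b))$, and the set of junctions has measure at most
$$\int_{Z'}\nu_z\big(M\cap\{\phi(z)\}\big)\,m(dz).$$
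This vanishes by the last observation in Step 1. Remove from $\Gamma$ a $\nu$-null Borel set of targets containing all the junctions. The smaller graph has no junction.

\Bul{Step 6: conclusion}
In a cluster of this graph, all the split sources have the same light line. If there is a split source, this line contains all the targets of the cluster. If there is none, the cluster has a single target.

Assign to each vertex this line, or this singleton, and assign the empty set to all other points. As in Step 5, we obtain two universally measurable maps, now with values in the closed subsets of $M$, which agree $\gamma^o$-almost everywhere. By Lemma \ref{lem-comp}, they are functions of the label. Hence, for almost every $z\in Z'$, the measure $\nu_z$ is carried by a totally ordered set.

Let $(a,b)$ and $(a',b')$ be independent with law $\gamma^o_z$. By symmetry, $b\le b'$ with probability at least $1/2$, and in that case $a\le b'$. Since $(a,b')$ has law $\mu_z\otimes\nu_z$, we get $\mu_z\otimes\nu_z(S)\ge1/2$. This contradicts the definition of $Z'$.
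\end{proof}

\section{A counterexample with one singular marginal}

In view of case (c), one might hope to drop the assumption on $\nu$ in case (b). This is not possible, because the rotation example of \cite{AP03} can be embedded in the order of $\R^4$ with an absolutely continuous source.

\begin{proposition}\label{prop-ctex}
Let $S=\{(a,b);\ b-a\in[0,\infty)^4\}$. There are compactly supported probability measures $\mu,\nu$ on $\R^4$, with $\mu$ absolutely continuous, and two nonnegative Borel costs, bounded on $S$ and infinite outside $S$, with the following properties.
\begin{enumerate}
\item For the first cost, some finite cyclically monotone plan is not optimal.
\item For the second cost, some optimal plan does not satisfy \eqref{L}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $R$ be an irrational rotation of $[0,1)$, and put $j(t,r)=(r+t,r-t)$. For $(t,r,q)$ uniformly distributed on $[0,1)^2\times[-3,-2]^2$, define
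\begin{align*}
a^1(t,r,q)&=(j(t,r),q),&b^+(t,r)&=(j(t,r),j(t,r)),\\
a^2(t,r,q)&=(q,j(t,r)),&b^-(t,r)&=(j(t,r),j(Rt,r)).
\end{align*}
Let $\mu$ be the average of the laws of $a^1$ and $a^2$, and $\nu$ the average of the laws of $b^+$ and $b^-$. The measure $\mu$ is absolutely continuous.

The coordinates $q$ never restrict the transport. Moreover, $j(t',r')-j(t,r)\in[0,\infty)^2$ if and only if $r'-r\ge|t'-t|$. Since $r$ has the same law under both marginals, every admissible plan preserves it. Omitting $r$ and $q$ from the notation, the only remaining transitions are
$$a^1(t)\mapsto b^+(t)\text{ or }b^-(t),\qquad a^2(t)\mapsto b^+(t)\text{ or }b^-(R^{-1}t).$$
Let $\pi^0$ send $a^1(t)$ to $b^+(t)$ and $a^2(t)$ to $b^-(R^{-1}t)$. Let $\pi^1$ make the two other choices. Both are admissible plans. Given a Borel function $\chi$, set $c=\chi(t)$ at the points $(a^1(t,r,q),b^-(t,r))$, and $c=1$ elsewhere on $S$.

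\Bul{Proof of (1)} Take $\chi=2$. The costs of $\pi^0$ and $\pi^1$ are $1$ and $3/2$, so $\pi^1$ is not optimal. Consider a cyclic rerouting of finitely many points of the graph defining $\pi^1$, with finite cost. The parameter $r$ is constant along the cycle. From one point to the next, the target either stays the same or advances by one step in the sequence
$$\dots,\ b^+(t),\ b^-(t),\ b^+(Rt),\ b^-(Rt),\ \dots$$
As $R$ has no periodic point, all the targets in the cycle are equal, and the rerouting leaves the cost unchanged. Thus $\pi^1$ is cyclically monotone.

\Bul{Proof of (2)} Take $\chi=2\cdot\1_{[0,1/2)}$. For an admissible plan, let $p^\pm(t,r)$ be the conditional probability that $b^\pm(t,r)$ is served by a point of type $a^1$. The marginal constraint at the sources reads
$$p^+(t,r)+p^-(t,r)=1,\qquad p^+(t,r)+p^-(R^{-1}t,r)=1.$$
By ergodicity, $p^-$ depends only on $r$. The cost of the plan is therefore
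$$1+\frac12\iint p^-(r)\,(\chi(t)-1)\,dt\,dr=1.$$
In particular, $\pi=(\pi^0+\pi^1)/2$ is optimal.

Suppose that $\fog=c$ $\pi$-almost everywhere. Then $f$ and $g$ are finite almost everywhere, and for almost all $(t,r)$,
$$g(b^-(t,r))-g(b^+(t,r))=\chi(t)-1,\qquad g(b^+(Rt,r))=g(b^-(t,r)).$$
For a suitable $r$, the function $G(t)=g(b^+(t,r))$ thus satisfies $G\circ R-G=\pm1$ almost everywhere. The function $(-1)^{\lfloor G\rfloor}$ changes sign under $R$ and is invariant under $R^2$. This contradicts the ergodicity of $R^2$.
\end{proof}

\end{document}
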